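\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={6.5in,8.5in}]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\ty{\tilde{y}}
\def\hy{\hat{y}}
\def\eps{\varepsilon}
\def\Cov{\mathrm{Cov}}

\title{The Computational Threshold of\\ Class-Conditional Multi-Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Class-conditional multi-label noise (CCMN) prescribes how often each label is flipped, but not how the flips of different labels are related. Whatever this relation is, a large-margin linear label ranker can be learned from polynomially many noisy examples. If the flips are independent, it can also be learned in polynomial time. In this paper, we show that dependent flips produce a sharp computational threshold. For a fixed number $q$ of labels with a common flip rate, the critical rate is $(1+o(1))/(2\log_2 q)$, where $o(1)$ tends to zero as $q$ grows. Below it, one algorithm that knows only the rate learns in quasi-polynomial time under every dependence. Above it, there is a known, instance-independent noise process under which learning is at least as hard as learning parity with noise, and statistical query algorithms need exponential effort. We locate the boundary for label-specific and asymmetric rates as well, where it takes the form of a Kraft inequality. Finally, for partial multi-label learning the boundary is exact and does not depend on $q$: every two noise rates must sum to less than one.
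\end{abstract}

\section{Introduction}

Training labels are often wrong, and a basic question about any model of such errors is how much noise an efficient learner can tolerate. For binary labels the answer is reassuring. Under random classification noise \cite{AL88} and class-conditional noise \cite{NDRT13}, large-margin linear classifiers can be learned in polynomial time at all rates for which the noisy label carries any information.

Xie and Huang \cite{XH21} carried the class-conditional model over to multi-label learning. In their CCMN framework, a relevant label $j$ is dropped with probability $\rho^j_{+1}$ and an irrelevant one is added with probability $\rho^j_{-1}$. The only requirement is $\rho^j_{+1}+\rho^j_{-1}<1$. They give corrected losses with estimation error bounds and consistency guarantees, in particular for the ranking loss. Their correction for a pair of labels multiplies the two flip probabilities, so it presumes that the two flips are independent. The model does not impose this, and familiar errors violate it. An annotator who mistakes one tag for another drops and adds a label in the same act.

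In this paper, we ask which noise rates guarantee efficient learning of label rankings when the flips may be dependent. We take the clean problem to be as easy as possible: a linear model ranks the relevant labels above the irrelevant ones with a margin. We also keep the noise independent of the instance given its true labels.

The answer can be stated with one number per label. Define $Q_j>1$ by
\begin{equation}\label{eq:Q}
Q_j^{-2\rho^j_{+1}}+Q_j^{-2\rho^j_{-1}}=1 .
\end{equation}
For small two-sided rates, the boundary between quasi-polynomial time and exponential hardness is
\[
\sum_{j=1}^q Q_j^{-1}=1,
\]
up to a factor $1+o(1)$ in the rates. For a common symmetric rate $\rho$ we have $Q_j=2^{1/(2\rho)}$, and the boundary is $\rho=1/(2\log_2q)$.

The logarithm comes from binary search. The label sets that agree with a ranking are its $q+1$ prefixes, and a prefix can be identified by reading about $\log_2q$ labels. If $\rho\log_2q<1/2$, such a search more likely than not meets no flipped label, however the flips are related. We turn this fact into a learning algorithm. We then construct noise that acts on all scales of the ranking at once and matches this bound, including its constant.

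The contributions are the following.
\begin{itemize}
\item We determine the computational threshold of CCMN for label-specific, asymmetric rates (Theorem~\ref{thm:main}). The algorithm does not know the dependence. The lower bound holds even if the dependence is known and the learner may output any ranker.
\item We show that above the threshold the worst-case statistical query complexity is $\exp(\tilde\Theta(\gamma^{-1/2}))$ for margin $\gamma$, when the dimension and the inverse accuracy are polynomial in $1/\gamma$ (Theorems~\ref{thm:alg} and~\ref{thm:hard}). The sample complexity stays polynomial.
\item We give the exact threshold for partial multi-label learning and weak label learning, for every $q$ and all rates (Theorem~\ref{thm:pml}).
\end{itemize}

\section{Related Works}

Unbiased loss correction for binary class-conditional noise was developed in \cite{NDRT13}. It extends to any finite label space with a known invertible transition matrix \cite{PRMNQ17}. Multi-label versions appear in \cite{XH21,SB21}. In \cite{SWBD22}, the authors point out that marginal rates do not determine an unbiased estimator of a non-decomposable loss. For the ranking loss this is no obstacle to consistency, because the optimal ranking depends only on label marginals \cite{GZ13,DKH12}. The obstacle we find is computational.

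Matrix inversion covers little of the range studied here. A symmetric rate $\rho$ guarantees an invertible matrix on label sets only if $\rho<1/(2q)$. At $\rho=1/(2q)$, the noise may flip one random label with probability $1/2$, which erases the parity of the label set. Our algorithm tolerates rates up to about $1/(2\log_2q)$.

The closest hardness result is that of Diakonikolas, Ma, Ren and Tzamos \cite{DMRT25}. They prove super-polynomial statistical query lower bounds for multiclass linear classifiers when one row of the noise matrix is a convex combination of the others. We share their idea of hiding a hard problem in a linear dependence among rows. Their condition never holds under CCMN, since the marginals of a row are an invertible affine image of a vertex of the cube. Our reduction passes through halfspaces with Massart noise. For that problem, statistical query lower bounds are given in \cite{CKMY20,DK20,NT22}, and hardness under subexponential learning with errors in \cite{DKMR22}. We use a direct reduction from noisy parities, with the selector encoding of \cite{She11}.

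Several tools are borrowed. The algorithm is multicalibration \cite{HKRR18} in the covariance form of \cite{GKRSW22}. Its analysis uses Newman's polynomials \cite{New64} in the manner of \cite{BRS95,KS08}, and one-sided Chebyshev approximation as in \cite{KT14}. The search trees build on Gilbert--Moore codes \cite{GM59}, and Eq.~(\ref{eq:Q}) is Shannon's equation for letters of unequal cost \cite{Sha48}. The noise construction uses the harmonic step distribution familiar from small-world graphs \cite{Kle00}.

\section{Formulation of the Problem}

We identify a label set $y\subseteq[q]$ with its indicator vector in $\{0,1\}^q$. Write $a_j=\rho^j_{+1}$ and $b_j=\rho^j_{-1}$, where $a_j+b_j<1$. A \emph{channel} with these rates assigns to each $y$ a distribution $T(y)$ of the noisy set $\ty$ such that
\[
\Pr(\ty_j=1\mid y)=b_j+(1-a_j-b_j)y_j\qquad\text{for all $y$ and $j$.}
\]
Given $y$, the set $\ty$ is independent of the instance $x$. We write $\mu T$ for the law of $\ty$ when $y\sim\mu$.

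A distribution $\D$ of $(x,y)$, with $x$ in the unit ball of $\mathbb{R}^d$, is \emph{$\gamma$-separable} if there are $w_1,\dots,w_q$ in the unit ball such that, almost surely,
\[
(w_j-w_k)\cdot x\ge\gamma\qquad\text{whenever } j\in y,\ k\notin y .
\]
The number of relevant labels may depend on $x$ in any way, and may be random. We allow $y=\emptyset$. Adding one label that is always relevant removes this case from the lower bounds.

A ranking $\sigma$ gives label $j$ the position $\sigma(j)\in[q]$, with position $1$ on top. The ranking loss $L(\sigma,y)$ counts the pairs $j\in y$, $k\notin y$ with $\sigma(k)<\sigma(j)$. A hypothesis $h$ maps instances to rankings, and its risk is $R(h)=\E_{\D}L(h(x),y)$. On a separable distribution the Bayes risk is zero.

A \emph{learner} receives $\gamma,\eps\in(0,1)$ and independent examples $(x,\ty)$. For every $\gamma$-separable $\D$ it must return $h$ with $R(h)\le\eps$, with probability at least $2/3$. Its time bound also covers the evaluation of $h$. Put
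\[
\Lambda=\log_2\frac{2d}{\gamma\eps}.
\]
Unless stated otherwise, $q$ and the rates are constants in running times.

\section{Learning to Rank with CCMN}

In this section, we first collect some preliminaries, and then treat independent and dependent flips in turn. Proofs are in the appendix.

\subsection{Preliminaries}

Let $C_\sigma$ be the chain of the $q+1$ prefixes of $\sigma$. Then $L(\sigma,y)=0$ exactly when $y\in C_\sigma$. In general,
\begin{equation}\label{eq:linear}
L(\sigma,y)=\sum_{j=1}^q\sigma(j)y_j-\frac{|y|(|y|+1)}2 .
\end{equation}
Call a function $g$ of $y$ \emph{estimable} if $g(y)=\E[G(\ty)\mid y]$ for some $G$. Every affine function is estimable, because
\[
\hy_j=\frac{\ty_j-b_j}{1-a_j-b_j}
\]
is unbiased for $y_j$. Let $\kappa=\max_j(1-a_j-b_j)^{-1}$. The last term of Eq.~(\ref{eq:linear}) does not involve $\sigma$, which gives the following standard consequence.

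\begin{lemma}\label{lem:sample}
Under every channel, $\mathrm{poly}(d,q,\kappa,1/\eps)$ examples suffice for a learner that knows only the rates.
\end{lemma}

We use two notions of hardness. A \emph{statistical query} (SQ) learner \cite{Kea98} sees no examples. It asks for expectations of functions $F(x,\ty)\in[-1,1]$ and receives them up to a tolerance $\vartheta$.

In \emph{learning parity with noise} (LPN) in dimension $n$ \cite{BFKL93}, one must distinguish, with constant advantage, uniform samples from samples $(v,\langle v,s\rangle+e\bmod2)$. Here $s\in\{0,1\}^n$ is a secret, $v$ is uniform, and $e=1$ with probability $1/4$. The best known algorithms take time $2^{O(n/\log n)}$ \cite{BKW03}.

\begin{definition}\label{def:hard}
A channel is \emph{hard} if for every $n$ divisible by $4$ there are $d=O(n^2)$, $\gamma=\Omega(n^{-2})$ and $\eps=\Omega(n^{-5/2})$ for which the following hold, even for learners that know the channel.
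\begin{enumerate}
\item[(a)] A learner with running time $H$ solves LPN in dimension $n$ in time $\mathrm{poly}(n)\cdot H$.
\item[(b)] An SQ learner with $m$ queries of tolerance $\vartheta$ has $m/\vartheta^2\ge2^n/(3n^2)$.
\end{enumerate}
Rates are \emph{intractable} if some channel with these rates is hard. They are \emph{tractable} if one SQ learner works for all channels with these rates, with time and inverse tolerance $\exp(O(\Lambda^4))$.
\end{definition}

An SQ learner can be run on examples with polynomial overhead. By (b), no rates are both tractable and intractable.

\subsection{Independent Case}

If the flips are pairwise independent given $y$, then $\hy_j(1-\hy_k)$ is unbiased for $y_j(1-y_k)$ when $j\ne k$. This is the pairwise correction of \cite{XH21}, and stochastic gradient descent makes it an efficient algorithm.

\begin{lemma}\label{lem:indep}
If the flips are pairwise independent given $y$, there is a learner with running time $\mathrm{poly}(d,q,\kappa,1/\gamma,1/\eps)$.
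\end{lemma}

So under independence, every rate that is statistically admissible is also computationally admissible.

\subsection{Dependent Case}

The main result describes what remains without independence. Recall $Q_j$ from Eq.~(\ref{eq:Q}).

\begin{thm}\label{thm:main}
For all $K\ge1$ and $\delta\in(0,1)$ there is $\rho_0>0$ with the following property. Let $q$ be arbitrary, and let $a_j,b_j\in(0,\rho_0]$ and $1/K\le a_j/b_j\le K$ for all $j$.
\begin{enumerate}
\item[(i)] If $\sum_jQ_j^{-(1-\delta)}\le1$, the rates are tractable.
\item[(ii)] If $\sum_jQ_j^{-(1+\delta)}\ge1$, the rates are intractable, and so are all larger rates.
\end{enumerate}
\end{thm}

Multiplying all rates by $c$ replaces $Q_j$ by $Q_j^{1/c}$. Hence the two conditions are only a factor $(1+\delta)/(1-\delta)$ apart in the rates.

\begin{cor}
Fix $\alpha,\beta>0$, and let $a_j=\alpha/\ln q$ and $b_j=\beta/\ln q$ for all $j$. For all large $q$, the rates are tractable if $e^{-2\alpha}+e^{-2\beta}>1$ and intractable if $e^{-2\alpha}+e^{-2\beta}<1$. In particular, the critical symmetric rate is
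\[
\frac{1+o(1)}{2\log_2q}.
\]
\end{cor}

Indeed, here $Q_j=q^c$, where $e^{-2\alpha c}+e^{-2\beta c}=1$, and the two cases are $c>1$ and $c<1$.

The proof of Theorem~\ref{thm:main} rests on two properties of a channel.

\begin{definition}
A channel is \emph{separated} if for all rankings $\sigma,\tau$ some estimable function is zero on $C_\sigma$ and positive on $C_\tau\setminus C_\sigma$.

A channel is \emph{folded} if there are rankings $\sigma,\tau$ that differ by swapping disjoint adjacent pairs, and distributions $\mu_+$ on $C_\sigma\setminus C_\tau$, $\mu_-$ on $C_\tau\setminus C_\sigma$ and $\mu_0$ on $C_\sigma\cap C_\tau$, such that
\begin{equation}\label{eq:fold}
\tfrac12(\mu_++\mu_-)T=\mu_0T .
\end{equation}
\end{definition}

A folded channel makes conflicting evidence about two rankings look like no evidence at all. For example, let $q=2$ and flip one random label with probability $1/2$. All rates are $1/4$. An even mixture of $\{1\}$ and $\{2\}$ then gives a uniform output, and so does an even mixture of $\emptyset$ and $\{1,2\}$.

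\begin{thm}\label{thm:alg}
If all channels with given rates are separated, these rates are tractable. For arbitrary rates, one SQ learner works for all channels with time and inverse tolerance $\exp(O(\gamma^{-1/2}\Lambda^2))$.
\end{thm}

The learner partitions the instances into cells on which the noisy label set is almost uncorrelated with all low-degree monomials. On each cell it sorts the labels by their corrected frequencies. It never estimates the channel.

\begin{thm}\label{thm:hard}
Every folded channel is hard.
\end{thm}

It remains to find the rates at which each property occurs. The next two theorems are the core of the argument. Together with Theorems~\ref{thm:alg} and~\ref{thm:hard}, they prove Theorem~\ref{thm:main}.

\begin{thm}\label{thm:sep}
For $\rho_0$ small enough, under the conditions of Theorem~\ref{thm:main}(i), every channel with the given rates is separated.
\end{thm}

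\begin{thm}\label{thm:fold}
For $\rho_0$ small enough, under the conditions of Theorem~\ref{thm:main}(ii), a folded channel exists for the given rates and for all larger rates.
\end{thm}

The exponents in Theorem~\ref{thm:alg} grow rapidly with $q$. Some growth is necessary for a learner that does not know the channel, even far below the threshold.

\begin{thm}\label{thm:q}
Let $\rho=\rho(q)\in[1/q,1/4]$. Suppose that one learner works for all $q$ and all channels whose rates all equal $\rho$, in time quasi-polynomial in $q,d,1/\gamma,1/\eps$. Then LPN can be solved in quasi-polynomial time.
\end{thm}

\section{Partial Multi-Label Learning with Dependent Flips}

In partial multi-label learning \cite{XH18}, the candidate set contains all relevant labels, so $a_j=0$. In weak label learning, labels can only go missing, so $b_j=0$. Both are special cases of CCMN \cite{XH21}, and both lie outside Theorem~\ref{thm:main}. Their threshold does not decay with the number of labels.

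\begin{thm}\label{thm:pml}
Let $q\ge2$ and $a_j=0$ for all $j$. If $b_j+b_k<1$ for all $j\ne k$, the rates are tractable. Otherwise they are intractable. The same holds with the roles of $a$ and $b$ exchanged.
\end{thm}

Thus one-sided noise with a common rate is tractable exactly below $1/2$, whereas independent one-sided noise can be handled at every rate below $1$.

\section{Conclusion}

In this paper, we determined how much class-conditional multi-label noise a quasi-polynomial learner can tolerate when only the flip rates are specified. The threshold is $(1+o(1))/(2\log_2q)$ for symmetric noise, a Kraft inequality for small label-specific rates of bounded asymmetry, and exactly $1/2$ for one-sided noise with a common rate. Beyond it, a guarantee of efficient learning needs information about the joint law of the flips that excludes the hard channels, although consistency does not.

The results concern a fixed number of labels and the worst dependence, and the lower bounds use inverse-polynomial accuracy. We do not know whether polynomial time is possible throughout the tractable region.

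\appendix

\section{Proof for Lemmas \ref{lem:sample} and \ref{lem:indep}}

\begin{proof}
For Lemma~\ref{lem:sample}, minimize the empirical mean of $\sum_jh(x)(j)\,\hy_j$ over linear rankers $h$, with ties broken by index. By Eq.~(\ref{eq:linear}), its expectation is $R(h)$ plus a term independent of $h$. The summand is bounded by $\kappa q^2$. By Sauer's lemma for each pair of labels, linear rankers have at most $(n+1)^{dq^2}$ restrictions to $n$ points. Uniform convergence gives the claim.

For Lemma~\ref{lem:indep}, consider
\[
\E\sum_{j\ne k}y_j(1-y_k)\bigl(1-(w_j-w_k)\cdot x/\gamma\bigr)_+
\]
on the product of $q$ unit balls. This function is convex, bounds the risk from above, and has minimum zero. In its subgradient, replace $y_j(1-y_k)$ by $\hy_j(1-\hy_k)$. This gives an unbiased stochastic subgradient of norm at most $2q^2\kappa^2/\gamma$. Projected stochastic subgradient descent with averaging reaches expected value $\eps/3$ in polynomially many steps, and Markov's inequality finishes the proof.
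\end{proof}

\section{Proof for Theorem \ref{thm:alg}}

Call a distribution \emph{$(k,\eta)$-flat} if $|\Cov(x^\nu,I[\ty=z])|\le\eta$ for all monomials $x^\nu$ of degree at most $k$ and all $z\subseteq[q]$. Let $\|P\|$ be the sum of the absolute coefficients of a polynomial $P$. It bounds $|P|$ on the unit ball. If $g(y)=\E[G(\ty)\mid y]$ and $\deg P\le k$, flatness gives
\begin{equation}\label{eq:cov}
|\Cov(P(x),g(y))|=|\Cov(P(x),G(\ty))|\le\eta\,\|P\|\sum_z|G(z)| .
\end{equation}
The proof consists of two lemmas. The first produces flat cells, and the second shows that one ranking suffices on each of them.

\begin{lemma}\label{lem:cells}
An SQ algorithm with time and inverse tolerance $((d+1)^k/\eta)^{O(1)}$ finds a partition of the instances into cells $U$, with vectors $p^U$, such that the following holds outside cells of total probability at most $\eta$. The distribution conditioned on $U$ is $(k,\eta)$-flat, and $|\Pr(\ty=z\mid U)-p^U_z|\le\eta$ for all $z$.
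\end{lemma}

\begin{proof}
Maintain functions $F_z(x)\in[0,1]$, initially zero. Round the vector $F(x)$ down to multiples of $\eta/4$. The cells are the level sets of the rounded vector, and $p^U$ is its value on $U$. There are at most $M=(1+4/\eta)^{2^q}$ cells. Put $\xi=\eta^2/(12M)$.

In each round, estimate all the numbers
\[
\E\bigl[I[x\in U]\,x^\nu\,(I[\ty=z]-F_z(x))\bigr]
\]
to within $\xi$. If some estimate exceeds $2\xi$ in absolute value, add $\pm\xi I[x\in U]x^\nu$ to $F_z$, with the sign of the estimate, and clip to $[0,1]$. This lowers $\E\sum_z(I[\ty=z]-F_z(x))^2$ by at least $2\xi^2-\xi^2$. That quantity starts at $1$, so there are at most $\xi^{-2}$ updates. The function $F$ is evaluated by replaying them.

At termination, all the numbers are at most $3\xi$ in absolute value. Cells of probability below $\eta/M$ have total probability at most $\eta$. On every other cell,
\[
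\bigl|\E[x^\nu(I[\ty=z]-p^U_z)\mid U]\bigr|\le3\xi M/\eta+\eta/4=\eta/2 .
\]
Using this for $x^\nu$ and for the constant monomial proves both claims.
\end{proof}

\begin{lemma}\label{lem:flat}
A $\gamma$-separable, $(k,\eta)$-flat distribution has a ranking $\sigma$ with $\Pr(y\notin C_\sigma)=O(\eps)$, for a suitable choice of
\begin{enumerate}
\item[(a)] $k=O(\Lambda^3)$ and $\log(1/\eta)=O(\Lambda^4)$, if the channel is separated;
\item[(b)] $k=O(\gamma^{-1/2}\Lambda)$ and $\log(1/\eta)=O(\gamma^{-1/2}\Lambda^2)$, for any channel.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix estimable functions $g_{\sigma,\tau}$ that are zero on $C_\sigma$ and at least $1$ on $C_\tau\setminus C_\sigma$. The constants below depend only on $q$ and on a bound for their estimators. For an integer $r\ge1$, let
\[
N_r(t)=\prod_{i=0}^{\lceil\log_2(2/\gamma)\rceil}\Bigl(1+\frac{t}{2^i\gamma}\Bigr)^{2r},
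\qquad
\phi_{\tau,r}(x)=\prod_{\tau(j)<\tau(l)}N_r\bigl((w_j-w_l)\cdot x\bigr).
\]
The polynomial $\phi_{\tau,r}$ is nonnegative and has degree $O(r\Lambda)$. Each linear factor has norm at most $1+2\sqrt d/\gamma$, so $\|\phi_{\tau,r}\|\le B^r$ with $\log B=O(\Lambda^2)$.

For $t\ge0$ we have $N_r(t)\ge\max\{1,N_r(-t)\}$. For $t\in[\gamma,2]$, the factor with $2^i\gamma\le t\le2^{i+1}\gamma$ gives $N_r(-t)\le9^{-r}N_r(t)$. Let $\tau_x$ sort the true scores at $x$, and put $M_r(x)=\phi_{\tau_x,r}(x)$. Then $M_r\ge1$, and $y\in C_{\tau_x}$ almost surely. If $y\notin C_\tau$, then $\tau$ reverses a pair whose scores differ by at least $\gamma$. Hence, almost surely,
\begin{equation}\label{eq:small}
y\notin C_\tau\quad\Longrightarrow\quad\phi_{\tau,r}(x)\le9^{-r}M_r(x).
\end{equation}

We use these polynomials at two different degrees. First, for a large $r$ to be fixed, choose $\sigma$ to maximize $\E\phi_{\sigma,r}$. Then $\E\phi_{\sigma,r}\ge\E M_r/q!\ge1/q!$. Since $g_{\sigma,\tau}$ vanishes on $C_\sigma$, Eq.~(\ref{eq:small}) gives $|\E[\phi_{\sigma,r}\,g_{\sigma,\tau}]|=O(9^{-r})\,\E M_r$. Apply Eq.~(\ref{eq:cov}) and divide by $\E\phi_{\sigma,r}$ to obtain
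\begin{equation}\label{eq:mean}
|\E g_{\sigma,\tau}(y)|=O(9^{-r}+\eta B^r)\qquad\text{for all }\tau .
\end{equation}

Second, fix a constant $r_0$ with $9^{-r_0}q!\max|g_{\sigma,\tau}|\le1/2$, and let
\[
\Phi(x,y)=\sum_\tau\phi_{\tau,r_0}(x)\,g_{\sigma,\tau}(y).
\]
If $y\in C_\sigma$, then $\Phi=0$. Suppose $y\notin C_\sigma$. The terms with $y\in C_\tau$ are nonnegative, and the term of $\tau_x$ is at least $M_{r_0}(x)$. By Eq.~(\ref{eq:small}), the remaining terms sum to at least $-M_{r_0}(x)/2$. So $\Phi\ge1/2$. By Eqs.~(\ref{eq:cov}) and~(\ref{eq:mean}),
\[
\Pr(y\notin C_\sigma)\le2\,\E\Phi=O\bigl(B^{r_0}(9^{-r}+\eta B^r)\bigr).
\]
Take $r=O(\Lambda^2)$ with $r\ge r_0$ and $9^{-r}B^{r_0}\le\eps$, and take $\eta=\eps B^{-r-r_0}$. All polynomials used have degree $O(\Lambda^3)$.

(b) Let $\sigma$ sort the marginals $\E y_j$. Fix $j$ ranked above $l$, and put $g=y_j-y_l$ and $t=(w_j-w_l)\cdot x$. Then $g$ is estimable and $\E g\ge0$. Let $P=\eps\,\mathrm{Ch}_r(1-t)^2$, where $\mathrm{Ch}_r$ is the Chebyshev polynomial of degree $r$.

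If $g=1$, then $t\in[0,2]$ and $P\le\eps$. If $g=-1$, then $t\le-\gamma$ and $P\ge\eps(1+\sqrt\gamma)^{2r}/4$, which is at least $1$ for some $r=O(\gamma^{-1/2}\Lambda)$. Since $P\ge0$, Eq.~(\ref{eq:cov}) gives
\[
\eps-\Pr(g=-1)\ge\E[gP]\ge\E g\cdot\E P-O(\eta\|P\|)\ge-O(\eta\|P\|).
\]
Here $\|P\|\le\exp(O(r\Lambda))$, so the stated choice of $\eta$ gives $\Pr(g=-1)\le2\eps$. Sum over the pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Run Lemma~\ref{lem:cells} with the parameters of Lemma~\ref{lem:flat}, taking $\eta\le\eps$. On the cell $U$, sort the labels by
\[
\Bigl(\sum_{z\ni j}p^U_z-b_j\Bigr)\Big/(1-a_j-b_j).
\]
On every non-exceptional cell these numbers are within $O(\eta)$ of $\E[y_j\mid U]$. By Eq.~(\ref{eq:linear}), the conditional risk is within $O(\eta)$ of that of the best constant ranking. Conditioning on $U$ preserves separability and the channel, so Lemma~\ref{lem:flat} bounds the latter risk by $O(\eps)$. The exceptional cells contribute at most $q^2\eta$. Rescaling $\eps$ by a constant gives the stated bounds.

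It remains to make the constants in Lemma~\ref{lem:flat}(a) independent of the channel. For a channel $T$, choose an estimator whose mean is zero on $C_\sigma$ and at least $2$ on $C_\tau\setminus C_\sigma$. Under a nearby channel with the same rates, its mean is small on $C_\sigma$. The points of $C_\sigma$ are affinely independent, so subtracting a small affine function of $\hy$ restores the zeros. The mean stays at least $1$ on $C_\tau\setminus C_\sigma$. Thus the estimators can be bounded on a neighborhood of $T$. The set of channels with the given rates is compact, which gives a uniform bound.
\end{proof}

\section{Proof for Theorem \ref{thm:hard}}\label{app:hard}

\begin{proof}
\emph{A binary problem.} Let $u=(u_{i,0},u_{i,1})_{i\le n}$ be uniform on $\{\pm1\}^{2n}$. For a secret $s$, put $z_i=u_{i,s_i}$, $t=\sum_iz_i$ and $\chi=\prod_iz_i$. Define
\[
\theta_*=-\frac{n^2-2}{8n(n-1)},\qquad
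\theta_s(u)=\theta_*+\frac{\chi\,(n^2-t^2)}{8n(n-1)} .
\]
If $t=0$, then $\chi=1$ because $4\mid n$, so $\theta_s\ge1/(4n^2)$. Otherwise $t^2\ge4$, so $\theta_s<0$. Also $\theta_*\le-1/8$.

From LPN samples we can generate $(u,\omega)$ with $\omega=\pm1$ and $\E[\omega\mid u]=\theta_s(u)$. Given $J\subseteq[n]$ with $|J|\in\{0,2\}$, wait for a sample $(v,\ell)$ with $v_i=0$ for $i\in J$. Draw all $u_{i,0}$ uniformly. Set $u_{i,1}=(-1)^{v_i}u_{i,0}$ for $i\notin J$, and draw $u_{i,1}$ uniformly for $i\in J$. Then $u$ is uniform, and
\[
c_J=(-1)^\ell\prod_{i\notin J}u_{i,0}\qquad\text{satisfies}\qquad\E[c_J\mid u]=\frac\chi2\prod_{i\in J}z_i .
\]
With probability $1/4$ let $\omega=c_\emptyset$. With probability $1/4$ let $\omega=-c_J$ for a uniform pair $J$. Otherwise draw $u$ uniformly and let $\omega$ be an independent sign of mean $2\theta_*$. The average of $z_iz_j$ over pairs is $(t^2-n)/(n(n-1))$, so the conditional mean of $\omega$ is $\theta_s(u)$. On uniform input samples, the same procedure gives the constant conditional mean $\theta_*$.

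\emph{A ranking problem.} Output the instance $x=(1,u\otimes u/(2n))/\sqrt2$, a unit vector of dimension $4n^2+1$, together with $\ty\sim\mu_\omega T$. Sampling from these two fixed distributions counts as one step. If $\E[\omega\mid u]=\theta$, then Eq.~(\ref{eq:fold}) shows that the conditional law of $\ty$ is
\[
\Bigl(\frac{1+\theta}2\mu_++\frac{1-\theta}2\mu_-\Bigr)T
=\bigl(|\theta|\,\mu_{\mathrm{sgn}\,\theta}+(1-|\theta|)\,\mu_0\bigr)T .
\]
So the output is the noisy version of the clean distribution in which $y\sim|\theta|\mu_{\mathrm{sgn}\,\theta}+(1-|\theta|)\mu_0$. Call this distribution $\D_s$ when $\theta=\theta_s(u)$, and $\D_*$ when $\theta=\theta_*$.

Under $\D_s$ we have $y\in C_\sigma$ if $t=0$, and $y\in C_\tau$ otherwise. Consider the scores
\[
f_j=-2n^2\bigl(\sigma(j)+\tau(j)\bigr)+\bigl(\tau(j)-\sigma(j)\bigr)(2-t^2).
\]
Two swapped labels have equal first terms, and their second terms are $\pm(2-t^2)$. For any other two labels, the first terms differ by at least $4n^2$ and the second terms by at most $2n^2$. Hence the scores induce $\sigma$ if $t=0$ and $\tau$ otherwise, with all gaps at least $4$. Each $f_j$ is linear in $x$, with a weight vector of norm $O(qn^2)$. So $\D_s$ is $\gamma$-separable with $\gamma=\Omega(n^{-2})$. So is $\D_*$, by constant scores that induce $\tau$.

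\emph{No hypothesis fits both cases.} A distribution supported on a chain is determined by its marginals $m_j$, since it is the law of $\{j:m_j>V\}$ for $V$ uniform on $[0,1]$. By Eq.~(\ref{eq:fold}), the distinct distributions $(\mu_++\mu_-)/2$ and $\mu_0$ have the same marginals. Since $\mu_0$ is supported on a chain, no chain contains the supports of both $\mu_+$ and $\mu_-$.

Let $c$ be the smallest positive atom of $\mu_+$ and $\mu_-$. For a hypothesis $h$, let $A_h$ be the event that $C_{h(x)}$ does not contain the support of $\mu_-$. Then
\[
R_{\D_*}(h)\ge\frac c8\Pr(A_h),\qquad
R_{\D_s}(h)\ge\frac c{4n^2}\bigl(\Pr(t=0)-\Pr(A_h)\bigr).
\]
We have $\Pr(t=0)\ge p:=(2n)^{-1/2}$. Take $\eps=cp/(16n^2)$. Then risk at most $\eps$ implies $\Pr(A_h)\le p/4$ under $\D_*$, and $\Pr(A_h)\ge3p/4$ under $\D_s$. The law of $x$ is known, so $O(n)$ evaluations of $h$ tell these cases apart with probability $0.99$. This proves part (a) of Definition~\ref{def:hard}.

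\emph{Statistical queries.} Choose greedily at least $2^n/n^2$ secrets at pairwise Hamming distance at least $3$. The function $\theta_s-\theta_*$ is a combination of characters $\prod_{i\notin J}u_{i,s_i}$ with $|J|\le2$. For the chosen secrets these functions are therefore orthogonal, and their $L_2$ norms are at most $1$.

The expectations of a query under the noisy versions of $\D_s$ and $\D_*$ differ by $\E[(\theta_s-\theta_*)F'(u)]$, where $|F'|\le1$ and $F'$ does not depend on $s$. By Bessel's inequality, this exceeds $\vartheta$ in absolute value for at most $\vartheta^{-2}$ secrets. Answer all queries according to $\D_*$. For a random chosen secret, the run is also a valid run for $\D_s$, except with probability $mn^2/(\vartheta^22^n)$. The learner succeeds with probability $2/3$ in each case, and no output succeeds in both. Hence $mn^2/(\vartheta^22^n)\ge1/3$, which is part (b).
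\end{proof}

\section{Proof for Theorem \ref{thm:sep}}

We first state what a failure of separation provides.

\begin{lemma}\label{lem:dual}
If $T$ is not separated, there are rankings $\sigma,\tau$ and distributions $\pi$ on $C_\sigma\cup C_\tau$ and $\pi'$ on $C_\sigma$, with disjoint supports, such that $\pi T=\pi'T$.
\end{lemma}

\begin{proof}
Take $\sigma,\tau$ for which separation fails. By the theorem of the alternative for linear inequalities, $\sum_y\nu_yT(y)=0$ for some $\nu$ on $C_\sigma\cup C_\tau$ that is nonnegative and not identically zero on $C_\tau\setminus C_\sigma$. Each $T(y)$ has mass one, so $\sum_y\nu_y=0$. Normalize the positive and negative parts of $\nu$.
\end{proof}

A \emph{search tree} for $\sigma$ identifies a prefix $y\in C_\sigma$ by questions of the form ``is $j\in y$?'', and has one leaf per prefix. The answer yes costs $a_j$ and the answer no costs $b_j$. The cost of the tree is the largest cost of a path from the root to a leaf.

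\begin{lemma}\label{lem:test}
Suppose that all rates are at most $\rho_0$ and every ranking has a search tree of cost less than $1/2-2\rho_0$. Then every channel with these rates is separated.
\end{lemma}

\begin{proof}
Otherwise take $\sigma,\tau,\pi,\pi'$ from Lemma~\ref{lem:dual}, and test a set $z$ as follows. Run the tree for $\sigma$ on $z$, reaching a prefix $c$. Then read two more labels, if they exist: the first label of $\tau$ outside $c$, and the last label of $\tau$ inside $c$. Accept if $\pi'(c)>0$ and $z$ agrees with $c$ on these labels.

The test accepts every $y$ in the support of $\pi'$. Now suppose it accepts some $y\in C_\sigma\cup C_\tau$. If $y\in C_\sigma$, then $y=c$ because the tree is correct. If $y\in C_\tau$, the first extra label gives $y\subseteq c$ and the second gives $y\supseteq c$. In both cases $\pi'(y)>0$. So the test rejects every $y$ in the support of $\pi$.

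For a fixed $y$, the run on $y$ reads a fixed set of labels. If none of them is flipped, the run on $\ty$ is identical. The sum of their flip probabilities is at most the cost of a path plus $2\rho_0$, which is less than $1/2$. By the union bound, the test accepts with probability above $1/2$ under $\pi'T$ and below $1/2$ under $\pi T$. This contradicts $\pi T=\pi'T$.
\end{proof}

For $a,b>0$, define $\lambda(a,b)$ by $e^{-\lambda a}+e^{-\lambda b}=1$. It decreases in each argument, is homogeneous of degree $-1$, and satisfies
\begin{equation}\label{eq:lambda}
\frac{\ln2}{\lambda(a,b)}\le\max(a,b).
\end{equation}
With $\lambda_j=\lambda(a_j,b_j)$ we have $Q_j=e^{\lambda_j/2}$.

\begin{lemma}\label{lem:gm}
Consider ordered items with positive weights $W_i$ of total $W$. Each question asks on which side of a given cut the target lies. The answer ``right'' costs $a$ and the answer ``left'' costs $b$. Then some search finds each item $i$ at cost at most $\ln(W/W_i)/\lambda(a,b)+2\max(a,b)$.
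\end{lemma}

\begin{proof}
Lay the items along $[0,W]$ as segments of lengths $W_i$, and represent each by its midpoint. Maintain an interval containing the target's midpoint. Split it into a left part of relative length $e^{-\lambda b}$ and a right part of relative length $e^{-\lambda a}$, and ask which part contains the target. If one part contains no midpoint, skip the question but charge for it. Stop when one midpoint remains.

After a total charge $S$, the interval has length $We^{-\lambda S}$. Before the last split it contains two midpoints, including that of item $i$, so its length is at least $W_i/2$. The charge is therefore at most $\ln(2W/W_i)/\lambda+\max(a,b)$. Now apply Eq.~(\ref{eq:lambda}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Constants here depend only on $K$ and $\delta$. Put $c=(1-\delta)/2$, so that $\sum_je^{-c\lambda_j}\le1$. Round each rate up to the grid $\{\rho_0(1+\delta)^{-i}:i\ge0\}$, and group the labels into classes by their rounded pair $(a,b)$. The ratios $a/b$ are bounded, so
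\begin{equation}\label{eq:classes}
\sum_{\text{classes}}\max(a,b)=O(\rho_0).
\end{equation}
The class of label $j$ has $\lambda(a,b)\ge\lambda_j/(1+\delta)$.

Fix $\sigma$. Each label lies between two consecutive prefixes. Give each prefix the weight $\sum e^{-c\lambda_j}$, summed over the one or two labels next to it. The total weight is at most $2$.

Maintain a range of consecutive prefixes that contains the target, and process the classes in order of decreasing $\lambda$. The labels of the current class that lie inside the range cut it into subranges. If there is such a label, find the correct subrange by Lemma~\ref{lem:gm}, weighting each subrange by its total weight. Afterwards no label of this class lies inside the range. So at the end the range is a single prefix.

Let $\lambda^*$ belong to the last class that is searched. The final prefix is one of the subranges of that stage, so it lies next to a label $j$ of that class and has weight at least $e^{-c\lambda_j}$. All earlier stages have $\lambda\ge\lambda^*$, and their logarithms telescope. By Eqs.~(\ref{eq:lambda}) and~(\ref{eq:classes}), the total cost is at most
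\[
\frac{\ln2+c\lambda_j}{\lambda^*}+O(\rho_0)\le(1+\delta)c+O(\rho_0)=\frac{1-\delta^2}2+O(\rho_0).
\]
For small $\rho_0$, Lemma~\ref{lem:test} applies.
\end{proof}

\section{Proof for Theorem \ref{thm:fold}}

\begin{lemma}\label{lem:raise}
If a folded channel exists for some rates, one also exists after the rates are increased and further labels with arbitrary rates are added.
\end{lemma}

\begin{proof}
Suppose $(a,b)$ is increased to $(a',b')$, where $a'+b'<1$. Put $v=(1-a'-b')/(1-a-b)\in(0,1]$. Replace the output bit $\ty_j$ by a fresh bit of mean $b'+v(\ty_j-b)$. The two possible means are $b'-vb$ and $1-a'+va$, which lie in $[0,1]$, and the new rates are $(a',b')$. Processing the output preserves Eq.~(\ref{eq:fold}). Added labels go to the bottom of both rankings and are flipped independently.
\end{proof}

\begin{lemma}\label{lem:scale}
Fix $\alpha,\beta>0$ with $e^{-2\alpha}+e^{-2\beta}=1$. For even $m\to\infty$, there is a folded channel on $m$ labels with $a_j\le(\alpha+o(1))/\ln m$ and $b_j\le(\beta+o(1))/\ln m$, uniformly in $j$.
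\end{lemma}

\begin{proof}
We first make odd and even prefixes nearly indistinguishable, with nearly the right rates. We then remove both errors. Constants depend only on $\alpha$ and $\beta$.

\emph{Step 1: noise on all scales.} Place label $j$ at the point $j-\frac12$ of the real line. For any integer $t$, let $Y_t$ be the set of labels to the left of $t$. Put $A=\lceil\ln m\rceil$ and $B=\lfloor m/\ln^2m\rfloor$. Let $D$ be a random odd integer with
\[
\Pr(D=i)=p/|i|\qquad\text{for odd $i$ with }A\le|i|\le B .
\]
Normalization gives $p=(1+o(1))/\ln m$. For $r>0$, define
\[
e_0(r)=\frac p2\,\bigl|[\ln r,\ln r+2\beta]\setminus[\ln A,\ln B]\bigr|,
\]
where $|\cdot|$ denotes length. Define $e_1$ in the same way with $\alpha$ in place of $\beta$. Both functions are $O(p)$, and both are $O(p)$-Lipschitz in $\ln r$. Comparing a harmonic sum with its integral, at an error of $O(p/A)=O(p^2)$, gives
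\begin{equation}\label{eq:harmonic}
\Pr(r<D\le re^{2\beta})+e_0(r)=p\beta+O(p^2)
\end{equation}
uniformly in $r$. The same holds for $e_1$ and $\alpha$. Including or excluding an endpoint changes only the error term.

For integers $t<t'$, define a random label set $Z\{t,t'\}$ as follows. Split the line at the point
\[
t+e^{-2\beta}(t'-t)=t'-e^{-2\alpha}(t'-t).
\]
Labels strictly to its left are \emph{owned} by $t$, and the others by $t'$. A label with owner $o$ takes its bit $v$ from $Y_o$. This bit is then flipped independently with probability $e_v(r)$, where $r$ is the distance from the label to $o$. For $0\le t\le m$, let $T_0(Y_t)$ be the law of $Z\{t,t+D\}$, where the pair is unordered.

\emph{Step 2: the rates.} Consider a label at distance $r$ to the right of $t$, so that its true bit is $0$. Since $r$ is a half-integer, there are three cases.
\begin{itemize}
\item If $D<0$ or $D>re^{2\beta}$, its owner is $t$. The output is $1$ with probability $e_0(r)$.
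\item If $r<D\le re^{2\beta}$, its owner is $t+D$ and supplies the bit $1$. The output is $1$ with probability $1-O(p)$. This case has probability $O(p)$.
\item If $0<D<r$, its owner is $t+D$ and supplies the bit $0$. The output is $1$ with probability $e_0(r-D)$.
\end{itemize}
In the last case $|e_0(r-D)-e_0(r)|=O(pD/r)$. For $D\le r/2$ this follows from the Lipschitz bound, and for $D>r/2$ from $e_0=O(p)$. Its total effect is $\sum_{0<i<r}(p/i)\,O(pi/r)=O(p^2)$. By Eq.~(\ref{eq:harmonic}), the label is therefore added with probability $p\beta+O(p^2)$. The mirror argument shows that each label to the left of $t$ is dropped with probability $p\alpha+O(p^2)$.

\emph{Step 3: an approximate fold.} Let $\mu_+$ give mass $2/m$ to each $Y_t$ with odd $t\in[1,m-1]$. Let $\mu_0$ give mass $2/m$ to each $Y_t$ with even $t\in[2,m-2]$, and mass $1/m$ to each of $Y_0$ and $Y_m$.

Each unordered pair $\{t,t+D\}$ has one odd and one even member. If both lie in $[1,m-1]$, the pair has the same probability $(2/m)(p/|D|)$ under $\mu_+$ and under $\mu_0$. The other pairs have total probability $O(B/m)=O(p^2)$. The law of the output depends only on the pair, so $\mu_+T_0$ and $\mu_0T_0$ are within $O(p^2)$ in total variation.

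Let $\iota$ swap the labels $2i-1$ and $2i$ for every $i$. Let $\sigma$ be the natural order, let $\tau$ be its image under $\iota$, and put $\mu_-=\iota\mu_+$ and $\pi=(\mu_++\mu_-)/2$. The supports are as required for a fold. Under both $\pi$ and $\mu_0$, the labels $2i-1$ and $2i$ have marginal $(m-2i+1)/m$.

Define $T_1(Y_t)=T_0(Y_t)$ and $T_1(\iota Y_t)=\iota T_0(Y_t)$ for odd $t$. For even $t$ we have $\iota Y_t=Y_t$, and we put $T_1(Y_t)=(T_0(Y_t)+\iota T_0(Y_t))/2$. On all other sets, use independent flips with rates $p\alpha$ and $p\beta$. Then $\pi T_1$ and $\mu_0T_1$ are the $\iota$-symmetrizations of $\mu_+T_0$ and $\mu_0T_0$, so they are within $O(p^2)$ in total variation.

\emph{Step 4: exact rates.} Let $r_{y,j}$ be the probability that $T_1(y)$ flips label $j$. Let $\bar r_{y,j}$ be $p\alpha$ if $j\in y$ and $p\beta$ otherwise. By Step 2, $|r_{y,j}-\bar r_{y,j}|\le\Delta$ for some positive $\Delta=O(p^2)$. Let $F(y)$ flip each label $j$ independently with probability $(\bar r_{y,j}+\Delta-r_{y,j})/(2\Delta)$, which lies in $[0,1]$. Then
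\[
T_2=\frac{T_1+2\Delta F}{1+2\Delta}
\]
is a channel with rates exactly $(p\alpha+\Delta)/(1+2\Delta)$ and $(p\beta+\Delta)/(1+2\Delta)$. The total variation distance $\Delta'$ between $\pi T_2$ and $\mu_0T_2$ is still $O(p^2)$.

\emph{Step 5: an exact fold.} If $\Delta'=0$, we are done. Otherwise write
\[
\pi T_2-\mu_0T_2=\Delta'(P_+-P_-)
\]
with probability distributions $P_\pm$. Since $\pi$ and $\mu_0$ have equal marginals and $T_2$ is a channel, $P_+$ and $P_-$ have equal marginals. Define
\[
T(y)=\frac{T_2(y)+\Delta'P_-}{1+\Delta'}\quad\text{if }\pi(y)>0,\qquad
T(y)=\frac{T_2(y)+\Delta'P_+}{1+\Delta'}\quad\text{otherwise.}
\]
Because the marginals of $P_\pm$ agree, $\Pr(\ty_j=1\mid y)$ depends only on $j$ and $y_j$. So $T$ is a channel, and its rates exceed those of $T_2$ by at most $\Delta'$. The supports of $\pi$ and $\mu_0$ are disjoint, so $\pi T=\mu_0T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
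Let $1+\zeta=(1+\delta)/(1+\delta/2)$. Round each rate down to the grid $\{\rho_0(1+\zeta)^{-i}:i\ge0\}$, and group the labels by their rounded pair $(a,b)$. Eq.~(\ref{eq:classes}) holds for these classes too. The class of label $j$ has $\lambda=\lambda(a,b)\le(1+\zeta)\lambda_j$, so
\[
Q_j^{-(1+\delta)}\le e^{-(1+\delta/2)\lambda/2}.
\]
If every class had fewer than $e^{(1+\delta/4)\lambda/2}$ labels, Eqs.~(\ref{eq:lambda}) and~(\ref{eq:classes}) would give
\[
1\le\sum_jQ_j^{-(1+\delta)}\le\sum_{\text{classes}}e^{-\delta\lambda/8}\le\sum_{\text{classes}}\frac8{\delta\lambda}=O(\rho_0).
\]
This is false for small $\rho_0$. Since $\lambda\ge(\ln2)/\rho_0$ is large, we can therefore pick an even number $m$ of labels from one class with $\ln m\ge(1+\delta/8)\lambda/2$.

For this class, put $\alpha=\lambda a/2$ and $\beta=\lambda b/2$. Then $e^{-2\alpha}+e^{-2\beta}=1$, and
\[
a\ge(1+\delta/8)\frac{\alpha}{\ln m},\qquad b\ge(1+\delta/8)\frac{\beta}{\ln m}.
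\]
The pair $(\alpha,\beta)$ depends only on $a/b$, which ranges over a finite set determined by $K$ and $\delta$. Also $m\to\infty$ as $\rho_0\to0$. So for small $\rho_0$, Lemma~\ref{lem:scale} gives a folded channel on these $m$ labels with rates at most $a$ and $b$. Lemma~\ref{lem:raise} completes the proof.
\end{proof}

\section{Proof for Theorem \ref{thm:q}}

\begin{proof}
Generate $(u,\omega)$ as in Appendix~\ref{app:hard}, and write $\theta=\E[\omega\mid u]$. Use $q=2n+2$ labels. The last $2n$ labels are relevant exactly when the corresponding entries of $u$ are $+1$, and the reduction flips them independently at rate $\rho$. On the first two labels, with probability $\rho$ it outputs $\{1\}$ if $\omega=1$ and $\{2\}$ if $\omega=-1$. Otherwise it outputs $\emptyset$ or $\{1,2\}$ uniformly.

The same law arises as follows. Put $r=\rho|\theta|/(1-2\rho)\le1/2$ and $\xi=\rho(1-|\theta|)/(2-2r)\le\rho$.
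\begin{itemize}
\item With probability $r$, the clean set on the first two labels is $\{1\}$ if $\theta>0$ and $\{2\}$ if $\theta<0$. Each of the two labels is flipped alone with probability $\rho$.
\item Otherwise the clean set is $\emptyset$ or $\{1,2\}$ uniformly. Each label is flipped alone with probability $\xi$, and both are flipped with probability $\rho-\xi$.
\end{itemize}
Indeed, the two singletons then appear with probabilities $\rho(1\pm\theta)/2$, and the other two outputs are equally likely. The last $2n$ clean labels determine $u$, and hence $\xi$. So for each secret, and for uniform input, this is a channel with all rates equal to $\rho$.

Append $u/\sqrt{2n}$ to the features and renormalize. Give labels $1$ and $2$ the scores $2-t^2$ and $t^2-2$, or $-2$ and $2$ in the case of uniform input. Give every other label $2n^2$ times its entry of $u$. These scores separate the clean data with margin $1/\mathrm{poly}(n)$.

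Let $A_h$ be the event that $h$ ranks label $1$ above label $2$. Since $r\ge\rho|\theta|$, the two risk bounds of Appendix~\ref{app:hard} hold with $c=\rho$. The same test therefore solves LPN, and all parameters are polynomial in $n$.
\end{proof}

\section{Proof for Theorem \ref{thm:pml}}

\begin{proof}
Suppose that $b_j+b_k<1$ for all $j\ne k$, and that some channel is not separated. Take $\sigma,\tau,\pi,\pi'$ from Lemma~\ref{lem:dual}, and let $c$ be the smallest set in the support of $\pi'$. The two distributions have equal marginals and disjoint supports. So every $y$ in the support of $\pi$ strictly contains $c$.

Let $j$ and $k$ be the first labels outside $c$ in $\sigma$ and in $\tau$, respectively. Each such $y$ is a prefix of $\sigma$ or of $\tau$, so it contains $j$ or $k$. No label is dropped, so under $\pi T$ the output contains $j$ or $k$ almost surely. Under $\pi'T$ it contains neither with probability at least
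\[
\pi'(c)\Bigl(1-\sum_{l\in\{j,k\}}b_l\Bigr)>0,
\]
whether or not $j=k$. This is a contradiction. Hence all channels are separated, and Theorem~\ref{thm:alg} applies.

Conversely, suppose that $b_1+b_2\ge1$ after renumbering. By Lemma~\ref{lem:raise}, it suffices to treat $q=2$ and $b_1+b_2=1$. Writing $[z]$ for the point mass at $z$, let
\begin{align*}
T(\emptyset)&=b_1[\{1\}]+b_2[\{2\}], & T(\{1\})&=b_1[\{1\}]+b_2[\{1,2\}],\\
T(\{1,2\})&=[\{1,2\}], & T(\{2\})&=b_2[\{2\}]+b_1[\{1,2\}].
\end{align*}
This channel has the required rates, and $T(\{1\})+T(\{2\})=T(\emptyset)+T(\{1,2\})$. So it is folded, and Theorem~\ref{thm:hard} applies.

Finally, complementing all label sets, negating the scores and reversing the rankings exchanges $a$ with $b$. It preserves the margin and the ranking loss, which proves the last claim.
\end{proof}

\end{document}
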